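\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{\bf A Block-Length Threshold for Distributed Optimization\\ over Time-Varying Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-coordinate methods make an iteration cheap by handling a small part of the decision vector. We ask how small the communicated part can be. The network is directed and time-varying, and each of its $m$ agents broadcasts $B\ge4\log_2m$ bits per round without being told who hears it. We construct i.i.d.\ networks, strongly connected in every round, on which any one agent can stream to all others at full rate. Yet on these networks every method needs
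\[
\Omega\Big(\tfrac nB\,\sqrt{\tfrac{m}{B\log m}}\,\log\tfrac1{5m^2\varepsilon}\Big)
\]
rounds to minimize a sum of isotropic quadratics, with centers in the unit ball of $\mathbb R^n$, to mean-square error $\varepsilon<1/(5m^2)$. The bound is information-theoretic and covers arbitrary randomized and nonlinear coding. The construction lies in a class that we call gateway networks. On this class, for $n\ge m$, a deterministic summation scheme matches the bound up to logarithmic factors. Thus, for $n\ge m$, bounded condition number, exact gradients and $\varepsilon\le m^{-3}$, sending one of $b$ blocks per round has worst-case complexity $\tilde\Theta(b+b^{3/2}\sqrt{m/n})$ on gateway networks. Blocks can be shortened to about $m$ coordinates without increasing the total communication, and no further.
\end{abstract}

\section{Introduction}
A group of $m\ge2$ agents wishes to solve
\begin{equation}\label{prob}
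\min_{x\in\mathbb R^n}\ f(x)\triangleq\frac1m\sum_{i=1}^mf_i(x),\qquad f_i(x)\triangleq\E[f_i(x,\xi_i)],
\end{equation}
where only agent $i$ has access to $f_i$. The objectives and their oracles satisfy the usual conditions.

\begin{assumption}\label{a:f}
Every $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\|\nabla f_i(0)\|\le\mu r$.
\end{assumption}
\begin{assumption}\label{a:noise}
For all $i$ and $x$, $\E[\nabla f_i(x,\xi_i)]=\nabla f_i(x)$ and $\E\|\nabla f_i(x,\xi_i)-\nabla f_i(x)\|^2\le\nu^2$. Every evaluation uses an independent sample.
\end{assumption}

When $n$ is large, it is natural to split $x$ into $b$ blocks of $n/b$ coordinates. Yousefian, Yevale and Kaushik \cite{YYK} proposed a gradient tracking method that evaluates one block per iteration, with the aim of keeping the convergence rates of the full-gradient method of \cite{PN}. Their agents still transmit two full vectors per iteration. We study whether the messages can be cut into blocks as well. If this costs nothing, messages that are $b$ times shorter should require only $b$ times as many rounds. We consider the question in the following model.

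\begin{assumption}[Broadcast model]\label{a:model}
In round $t$, each agent may evaluate one block of a stochastic gradient, and it broadcasts one string of $B\ge4\log_2m$ bits. The string reaches its out-neighbors in a directed graph $\mathcal G_t$. Agents have identifiers, know the problem constants, may share randomness, and have unlimited memory and computing power. An agent sees who sent each string that it receives. It is not told which agents, or how many, receive its own string.
\end{assumption}

All traffic counts toward the $B$ bits, including headers and acknowledgments. Our matching bounds concern the following well-connected networks, which model mobile devices served by fixed stations.

\begin{definition}
A sequence $(\mathcal G_t)$ is a \emph{gateway network} if there is a fixed, known, nonempty set $\cC$ of agents, the gateways, such that in every round each gateway is heard by all agents and each other agent is heard by at least one gateway.
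\end{definition}

Every graph of a gateway network is strongly connected. Any one agent can deliver $N$ strings to everybody in $N+1$ rounds: each gateway repeats what it heard, or sends zeros, and the listeners take the bitwise OR. What makes sums harder is that a string may reach several gateways and be counted more than once.

\medskip\noindent\textbf{Existing methods and research gap.}
Block-SONATA \cite{NSSN} sends blocks over a fixed digraph. Like push-sum methods for time-varying digraphs \cite{NO}, it uses column-stochastic weights, which require a sender to know its out-degree. Row-stochastic methods avoid this requirement, on fixed graphs \cite{Xi} and recently on time-varying graphs \cite{LSY}. They exchange full vectors together with an auxiliary vector that has one entry per agent. Duplicate-insensitive sketches \cite{Nath} also avoid it, at a cost polynomial in the inverse accuracy.

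Two results suggest that short messages should be harmless. On a known, fixed, undirected network, long vectors can be summed at a constant fraction of the min-cut rate, which leads to optimal stochastic methods \cite{Tyurin}. On adversarially changing networks, network coding disseminates many packets with perfect pipelining, provided that the coding headers are negligible \cite{Haeupler}.

The known lower bounds do not contradict this expectation. Those for compressed optimization restrict the method or the compressor \cite{HHY,Tyurin}. Cut-set bounds \cite{ASD} apply to all methods, but see no obstruction in a gateway network. The closest result is that of Kuhn and Oshman \cite{KO}, who showed that exact counting takes $\Omega(m/B)$ rounds in unknown fixed digraphs of diameter two. Their bound also comes from double counting. It is a one-time cost, however, because a fixed graph can be learned and a long vector can then be pipelined along a tree. Repeating a two-party construction in each round does not make the cost recur. With two gateways, one of them hears at least half of an agent's strings, so an erasure code delivers that agent's whole vector at rate one half. We know of no earlier bound, valid for all methods, in which a power of $m$ \emph{multiplies} the time needed to send one vector.

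\begin{table}[t]
\centering\small
\caption{Related results. Logarithmic factors are omitted in the last row.}\label{tab}
\begin{tabular}{lllll}
\toprule
Reference & Network & Sender knows & Message & Result\\
\midrule
\cite{PN,YYK} & fixed, undirected & neighbors & full vectors & error $O(1/k)$\\
\cite{NSSN} & fixed, directed & out-degree & blocks & asymptotic convergence\\
\cite{Tyurin} & fixed, undirected & the graph & limited & sums at the min-cut rate\\
\cite{LSY} & varying, directed & no out-degree & full vector, weights & exact convergence\\
\cite{KO} & fixed, directed & no out-degree & $B$ bits & $\Omega(m/B)$ rounds to count\\
\midrule
This work & varying, gateway & no out-degree & $B$ bits & $\frac nB\big(1+\sqrt{m/B}\big)$ rounds to sum,\\
 & & & & tight for $n\ge m$, $B\le n$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Main contributions.} Table~\ref{tab} places the results in context.

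\noindent(i) Theorem~\ref{thm:lower}(a) shows that, on an i.i.d.\ gateway network, high-accuracy optimization is slower than the cut-set bound by a factor $\Omega(\sqrt{m/(B\log m)})$. This holds for every method, in every dimension, and at condition number one. In particular, without out-degree information, no method with messages of $o(m/\log m)$ bits uses a constant fraction of its bandwidth on this network.

\noindent(ii) Theorem~\ref{thm:lower}(b) raises the factor to $\Omega(m/B)$ when the gateways are relays that hold no data and take turns speaking. For messages of polylogarithmic length and long inputs, aggregation inside this network gains only polylogarithmic factors over sending the local vectors one after another.

\noindent(iii) Algorithm~\ref{alg} computes exact sums on every gateway network. It yields a block stochastic gradient method with exact consensus, whose round complexity is $32b\nu^2/(m\mu^2\varepsilon)$ plus a communication term (Theorem~\ref{thm:upper}). For $n\ge m$, bounded condition number and high accuracy, the communication term is optimal up to logarithmic factors (Corollary~\ref{cor}).

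\medskip\noindent\textbf{Outline.}
Section~\ref{sec:alg} describes the algorithm and collects preliminary facts. Section~\ref{sec:analysis} proves an information inequality, Proposition~\ref{prop}, and then the two theorems. Section~\ref{sec:end} discusses what remains open.

\medskip\noindent\textbf{Notation.}
The solution of \eqref{prob} is $x^*$, and Assumption~\ref{a:f} gives $\|x^*\|\le r$. We write $\kappa\triangleq L/\mu$ and $[k]\triangleq\{1,\dots,k\}$. Agents in $\cP\triangleq[m]\setminus\cC$ are called peripheral. Information is measured in nats, so a message carries $\beta\triangleq B\ln2\ge4\ln m$ nats. Relative entropy is $\KL$, and $\kl(u\|p)$ is its value for two Bernoulli laws. A random subset of $[k]$ has law $\Ber_p$ if it contains each element independently with probability $p$. We identify subsets with their indicator vectors. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $m$, $n$, $\kappa$, $r^2/\varepsilon$ and $1+\nu^2/(\mu^2\varepsilon)$.

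\section{Algorithm Outline}\label{sec:alg}
We first describe how to sum integer vectors exactly. Fix a prime $q$ with $m^2<q<2m^2$. A \emph{packet} is a vector of $\lfloor B/\lceil\log_2q\rceil\rfloor\ge1$ elements of $\mathbb F_q$, so it fits in one message. Set
\begin{equation}\label{eq:R}
R\triangleq1\quad\text{if }B\ge m,\qquad R\triangleq\big\lceil\sqrt{m/B}\,\log_2m\big\rceil\quad\text{if }B<m.
\end{equation}
Since $B\ge4\log_2m$, we have $R\le m$. Hence $1,\dots,R^2$ are distinct in $\mathbb F_q$.

Algorithm~\ref{alg} sums $R$ packets per agent using a Reed--Solomon code. If some gateway hears an agent often, that gateway decodes the agent's input. For the remaining agents, every gateway has heard so little that it can afford to report what it heard in $R$ selected rounds.

\begin{algorithm}[t]
\caption{Exact summation of $R$ packets per agent on a gateway network}\label{alg}
\begin{algorithmic}[1]
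\State Agent $i$ takes its packets as the coefficients of a vector-valued polynomial $\phi_i$ of degree less than $R$. In round $t\in[R^2]$, each peripheral agent $i$ broadcasts $\phi_i(t)$.
\State Each gateway announces, as an $m$-bit vector, the peripheral agents that it heard at least $R$ times. An agent on some list is \emph{heavy} and is assigned to the first gateway listing it. The other peripheral agents are \emph{light}. If there are none, skip steps 3 and 4.
\State Each gateway $c$ announces, for every $t\in[R^2]$, the number $d_{c,t}$ of light agents that it heard in round $t$. From these numbers all agents select the same rounds $t_1,\dots,t_R$, as in Lemma~\ref{lem:select}.
\State Each gateway announces the pairs $(i,u)$ such that $i$ is light and it heard $i$ in round $t_u$. Each pair is assigned to the first gateway announcing it.
\State Let $\ell_1,\dots,\ell_R$ be the Lagrange basis for the nodes $t_1,\dots,t_R$. Gateway $c$ broadcasts the $R$ coefficients of
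\[
S_c:=\phi_c+\sum_{\text{heavy }i\text{ assigned to }c}\phi_i+\sum_{(i,u)\text{ assigned to }c}\phi_i(t_u)\,\ell_u .
\]
\State Every agent outputs the coefficients of $\sum_{c\in\cC}S_c$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:select}
There are distinct rounds $t_1,\dots,t_R\in[R^2]$ with $\sum_ud_{c,t_u}\le m\ln(6m)$ for every $c\in\cC$.
\end{lemma}
\begin{proof}
Split $[R^2]$ into $R$ intervals of length $R$, and draw $t_u$ uniformly from the $u$-th interval, independently. Then $Y_c\triangleq\sum_ud_{c,t_u}/m$ is a sum of independent variables in $[0,1]$. Gateway $c$ heard each light agent fewer than $R$ times, so $\E Y_c\le1$. Since $e^y\le1+(e-1)y$ on $[0,1]$, we get $\E e^{Y_c}\le e^{e-1}<6$. Some choice therefore has $\sum_ce^{Y_c}\le6m$. It can be found by the method of conditional expectations.
\end{proof}

\begin{lemma}\label{lem:sum}
Let each agent hold a vector of $n$ nonnegative integers below $2^w$. On every gateway network, repeated use of Algorithm~\ref{alg} gives all agents the exact sum in
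\[
O\big(R^2+R\,n(w+\log m)/B\big)\ \text{rounds.}
\]
\end{lemma}
\begin{proof}
A gateway can interpolate $\phi_i$ for each heavy agent assigned to it. A light agent $i$ is heard by some gateway in every round. Each pair $(i,u)$ is thus assigned exactly once, and $\phi_i=\sum_u\phi_i(t_u)\ell_u$. Hence $\sum_cS_c=\sum_{i=1}^m\phi_i$.

Steps 1, 2, 3 and 5 take at most $R^2$, $\lceil m/B\rceil\le R^2$, $R^2$ and $R$ rounds, respectively. If $R=1$, there are no light agents. Otherwise, by Lemma~\ref{lem:select}, each gateway sends $O(m\log^2m)$ bits in step 4, which takes $O(R^2)$ rounds by \eqref{eq:R}. One call therefore takes $O(R^2)$ rounds.

Now write every integer in base $m$. A sum of $m$ digits is below $q$, so the digit sums in $\mathbb F_q$ determine the integer sums. The digits fill $N=O(1+n(w+\log m)/B)$ packets, and $\lceil N/R\rceil$ calls suffice.
\end{proof}

The optimization method is projected gradient descent with the standard choice of growing batches. Given $\varepsilon\in(0,r^2]$, set
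\[
\theta\triangleq\frac{\mu\sqrt\varepsilon}4,\quad \rho\triangleq1-\frac1{2\kappa},\quad J\triangleq\Big\lceil\kappa\ln\frac{2r^2}\varepsilon\Big\rceil,\quad N_j\triangleq1+\Big\lfloor\frac{\nu^2\rho^{J-1-j}}{m\kappa\theta^2}\Big\rfloor,\quad A\triangleq4Lr+\frac{\nu^2}\theta .
\]
All agents start from $x_0=0$. In stage $j=0,\dots,J-1$, each agent evaluates every block of its stochastic gradient $N_j$ times at $x_j$ and averages the results. It clips each coordinate to $[-A,A]$ and rounds it to the nearest multiple of $\theta/\sqrt n$. By Lemma~\ref{lem:sum}, applied after a common shift and scaling, all agents obtain the exact average $\hat g_j$ of these vectors. They then set
\begin{equation}\label{eq:update}
x_{j+1}:=\mathrm{Proj}_{\{\|x\|\le r\}}\big(x_j-\hat g_j/L\big).
\end{equation}

The lower bound uses three standard facts; see \cite{CT}.

\begin{lemma}\label{lem:info}
\emph{(a)} Let $Z$ take finitely many values, with conditional law $P(z|a,a')$ given random variables $a,a'$. For every probability kernel $Q(z|a')$, we have $I(a;Z\mid a')\le\E\ln\big(P(Z|a,a')/Q(Z|a')\big)$.

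\noindent\emph{(b)} If $\lambda$ is a law on a finite product space with marginals $\lambda_i$, then $\sum_i\KL(\lambda_i\|P_i)\le\KL(\lambda\|\bigotimes_iP_i)$.

\noindent\emph{(c)} A random vector $y\in\mathbb R^n$ with $\E\|y\|^2\le\delta$ has differential entropy at most $\frac n2\ln(2\pi e\delta/n)$.
\end{lemma}

\section{Lower Bounds and Rate Analysis}\label{sec:analysis}
We begin with the hard networks. Let $m\ge200$, let $M$ be an integer with $12\ln m\le M\le m/2$, and let $s\in\{1,M\}$. Put $p\triangleq3\ln m/M\le1/4$. The random network $\mathsf N(M,s)$ has $|\cC|=M$ and only the following links.
\begin{itemize}
\item If $s=M$, every gateway is heard by all agents in every round. If $s=1$, one gateway per round is heard by all agents, in cyclic order.
\item Gateway $c$ hears $i\in\cP$ in round $t$ when $V_{c,i,t}=1$. The vectors $(V_{c,i,t})_{c\in\cC}$ are independent over $(i,t)$. Each consists of independent Bernoulli$(p)$ entries, conditioned on not all being zero.
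\end{itemize}
Thus $\mathsf N(M,M)$ is an i.i.d.\ gateway network. The network $\mathsf N(M,1)$ is not a gateway network, but the union of any $M$ consecutive graphs is strongly connected.

The plan is to replace one peripheral agent by an impostor that does not know the agent's input. Guessing all of the agent's messages is too expensive. The impostor instead guesses the messages in a sparse set $W$ of rounds, and almost everything that any gateway hears from it comes from this one set. Each gateway still hears it at about the usual frequency. The next lemma bounds how much less likely a single gateway is to accept such an imitation.

The lemma is a one-sided relative of reverse hypercontractivity \cite{MOS} and of the spread lemma of \cite{ALWZ}. Its proof uses a sequential coupling in the manner of Marton \cite{Marton}. For $W\subseteq[k]$, let $K(\cdot|W)$ be the law of a random set that contains each $t\in W$ with probability $1/2$ and each $t\notin W$ with probability $\eta$, independently.

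\begin{lemma}[Thinning]\label{lem:thin}
Let $0<p\le1/4$ and $0<\eta\le1/2$. Let $h\ge0$ be a function on the subsets of $[k]$ with mean $\alpha>0$ under $\Ber_p$. Define $\lambda(v)\triangleq\Ber_p(v)h(v)/\alpha$ and $D\triangleq\KL(\lambda\|\Ber_p)$. Then
\[
\E_{W\sim\Ber_{2p}}\ln\sum_vK(v|W)\,e^{-\beta|v\setminus W|}\,h(v)\ \ge\ \ln\alpha-\big(12+2\beta+2\ln\tfrac1\eta\big)D-2\eta k .
\]
\end{lemma}
\begin{proof}
We build a pair $(W,V)$ one coordinate at a time. Given the past, let $p_t\triangleq\lambda(v_t=1\mid v_{<t}=V_{<t})$. Draw $W_t$ as an independent Bernoulli$(2p)$ variable. Then set $V_t=1$ with probability
\[
u_t\triangleq\min\Big\{1,\frac{p_t}{2p}\Big\}\quad\text{if }W_t=1,\qquad u_t'\triangleq\frac{(p_t-2p)_+}{1-2p}\quad\text{if }W_t=0 .
\]
Since $2pu_t+(1-2p)u_t'=p_t$, we have $V\sim\lambda$ and $W\sim\Ber_{2p}$. The conditional law $\Gamma(\cdot|W)$ of $V$ is the product of the above transition probabilities. Applying Jensen's inequality under $\Gamma(\cdot|W)$ shows that the left side of the lemma is at least
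\[
\E\ln h(V)-\beta\,\E|V\setminus W|-\E\ln\frac{\Gamma(V|W)}{K(V|W)} .
\]
Here $\E\ln h(V)=\ln\alpha+D\ge\ln\alpha$. The two subtracted terms add up to $\sum_t\E[c_t]$, where
\[
c_t\triangleq\beta(p_t-2p)_++2p\,\kl(u_t\|\tfrac12)+(1-2p)\,\kl(u_t'\|\eta).
\]

Put $\delta_t\triangleq(\sqrt{p_t}-\sqrt p)^2$. The identity $2\delta_t-(p_t-2p)=(\sqrt{p_t}-2\sqrt p)^2$ gives $(p_t-2p)_+\le2\delta_t$. With $\bar p_t\triangleq\min\{p_t,2p\}$, the bound $\kl(u\|\frac12)\le(2u-1)^2$ gives
\[
2p\,\kl(u_t\|\tfrac12)\le\frac{2(\bar p_t-p)^2}p\le2(1+\sqrt2)^2(\sqrt{\bar p_t}-\sqrt p)^2\le12\delta_t .
\]
Finally, $\kl(u\|\eta)\le u\ln\frac1\eta+\ln\frac1{1-\eta}$ gives
\[
(1-2p)\,\kl(u_t'\|\eta)\le(p_t-2p)_+\ln\tfrac1\eta+2\eta .
\]
Hence $c_t\le(12+2\beta+2\ln\frac1\eta)\delta_t+2\eta$. Relative entropy dominates squared Hellinger distance, so $\delta_t\le\kl(p_t\|p)$. The chain rule $\sum_t\E\,\kl(p_t\|p)=D$ completes the proof.
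\end{proof}

Because the loss in Lemma~\ref{lem:thin} is linear in $D$, it can be divided among the peripheral agents. The next proposition does this, using the factorization of transcripts and the averaging over inputs that are familiar from information complexity \cite{BJKS}.

\begin{proposition}[Information about one agent]\label{prop}
Run any deterministic protocol satisfying Assumption~\ref{a:model} for $k$ rounds on $\mathsf N(M,s)$. Let the gateways have fixed inputs. Let the peripheral agents have random inputs $a=(a_i)_{i\in\cP}$, independent of the network, and write $a_{-i}$ for all of them except $a_i$. Let $Z$ be the sequence of gateway messages that are heard. Then
\[
\frac1{|\cP|}\sum_{i\in\cP}I(a_i;Z\mid a_{-i})\ \le\ k\Big(\frac{6\beta\ln m}M+\frac{9s\beta^2}m\Big).
\]
\end{proposition}
\begin{proof}
Let $P(z|a)$ be the law of $Z$ given $a$. Let $P_0(z|a)$ be its law when all the $V_{c,i,t}$ are independent Bernoulli$(p)$ variables, without conditioning. Each conditioning event fails with probability $(1-p)^M\le m^{-3}$, so
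\begin{equation}\label{eq:change}
P(z|a)\le(1-m^{-3})^{-mk}P_0(z|a)\le e^{k/m}P_0(z|a).
\end{equation}

Fix $a$ and $z$ with $P_0(z|a)>0$. A peripheral agent hears only gateways. Along the transcript $z$, its message in round $t$ is therefore a fixed string $y_{i,t}$, determined by $a_i$ and the earlier part of $z$. Let $V_{c,i}\subseteq[k]$ be the set of rounds in which $c$ hears $i$. Suppose that gateway $c$ is fed the other gateways' messages in $z$, and the strings $y_{i,t}$ for $t\in V_{c,i}$. Let $\mathcal A_c$ be the event that it then produces its own messages in $z$. This event depends only on $(V_{c,i})_{i\in\cP}$. Under the unconditioned law, define
\[
\alpha_c\triangleq\Pr(\mathcal A_c),\qquad h_{c,i}(v)\triangleq\Pr(\mathcal A_c\mid V_{c,i}=v).
\]

\smallskip\noindent\textbf{Claim 1:} $P_0(z|a)=\prod_c\alpha_c$.

By induction on the round, $Z=z$ if and only if all the events $\mathcal A_c$ occur. Under the unconditioned law these events are independent.

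\smallskip In particular, $\alpha_c>0$. Let $D_{c,i}$ be the relative entropy, with respect to $\Ber_p$, of the law of $V_{c,i}$ given $\mathcal A_c$.

\smallskip\noindent\textbf{Claim 2:} $\sum_{i\in\cP}\sum_cD_{c,i}\le\ln(1/P_0(z|a))$.

The law of $(V_{c,i})_{i\in\cP}$ given $\mathcal A_c$ has relative entropy $\ln(1/\alpha_c)$ with respect to the product of the laws $\Ber_p$. Lemma~\ref{lem:info}(b) gives $\sum_iD_{c,i}\le\ln(1/\alpha_c)$. Sum over $c$ and use Claim 1.

\smallskip\noindent\textbf{Claim 3:} For each $i\in\cP$ there is a probability kernel $Q_i(\cdot|a_{-i})$, not depending on $a_i$, such that for all $a,z$ as above,
\begin{equation}\label{eq:impostor}
\ln\frac{P_0(z|a)}{Q_i(z|a_{-i})}\le2p\beta k+\frac km+4\beta\sum_cD_{c,i}.
\end{equation}

Take $\eta=m^{-2}$, and let $Q_i(\cdot|a_{-i})$ be the law of $Z$ in the following experiment. Draw $W\sim\Ber_{2p}$ and independent uniform strings $U_1,\dots,U_k\in\{0,1\}^B$. Given $W$, draw the sets $V_{c,i}\sim K(\cdot|W)$ independently over $c$. In round $t\in V_{c,i}$, gateway $c$ receives $U_t$ under the name of agent $i$. All other agents follow the protocol, and the links of the other peripheral agents have the unconditioned law. This experiment does not use $a_i$.

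Given $W$ and the sets $V_{c,i}$, the impostor is heard in at most $|W|+\sum_c|V_{c,i}\setminus W|$ rounds. With probability at least $e^{-\beta|W|}\prod_ce^{-\beta|V_{c,i}\setminus W|}$, we have $U_t=y_{i,t}$ in all these rounds. On this event, as in Claim 1, $Z=z$ if and only if all the $\mathcal A_c$ occur. Averaging over the other agents' links, which are independent across gateways, gives
\[
Q_i(z|a_{-i})\ge\E_W\Big[e^{-\beta|W|}\prod_c\sum_vK(v|W)\,e^{-\beta|v\setminus W|}\,h_{c,i}(v)\Big].
\]
Take logarithms, move the logarithm inside $\E_W$ by Jensen's inequality, and apply Lemma~\ref{lem:thin} to each $h_{c,i}$:
\[
\ln Q_i(z|a_{-i})\ge-2p\beta k+\sum_c\big(\ln\alpha_c-(12+2\beta+4\ln m)D_{c,i}-2k/m^2\big).
\]
Since $\beta\ge4\ln m\ge12$ and $M\le m/2$, Claim 1 now yields \eqref{eq:impostor}.

\smallskip To finish, average \eqref{eq:impostor} over $i\in\cP$. Use Claim 2, the bound $|\cP|\ge m/2$, and \eqref{eq:change} on both sides. Whenever $P(z|a)>0$, we obtain
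\[
\frac1{|\cP|}\sum_{i\in\cP}\ln\frac{P(z|a)}{Q_i(z|a_{-i})}\le2p\beta k+\frac{2k}m+\frac{8\beta}m\Big(\frac km+\ln\frac1{P(z|a)}\Big).
\]
The transcript consists of $sk$ messages, so $\E\ln(1/P(Z|a))\le s\beta k$. Take expectations and apply Lemma~\ref{lem:info}(a). The result follows from $2p=6\ln m/M$ and $2+8\beta/m\le\beta^2$.
\end{proof}

An accurate average reveals each input once the other inputs are known. Combining this observation with Proposition~\ref{prop}, by a rate--distortion step as in \cite{ASD}, gives the main result.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let $m\ge200$, $n\ge1$ and $0<\varepsilon<r^2/(5m^2)$. Consider the problems
\[
f_i(x)=\tfrac\mu2\|x-a_i\|^2,\qquad\|a_i\|\le r,\qquad a_c=0\text{ for }c\in\cC,
\]
where agent $i$ is given $a_i$ exactly. Take any randomized method that satisfies Assumption~\ref{a:model}; it may depend on the law of the network. Suppose that, on each of these problems, every agent holds after $k$ rounds a point $\hat x_i$ with $\E\|\hat x_i-x^*\|^2\le\varepsilon$.

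\noindent\emph{(a)} There is an i.i.d.\ gateway network, depending only on $m$ and $B$, on which this requires
\[
k\ \ge\ c_0\,\frac nB\,\max\Big\{1,\sqrt{\frac m{B\ln m}}\Big\}\,\ln\frac{r^2}{5m^2\varepsilon}.
\]
\noindent\emph{(b)} On $\mathsf N(\lfloor m/2\rfloor,1)$, this requires
\[
k\ \ge\ c_0\,\frac nB\cdot\frac mB\,\ln\frac{r^2}{5m^2\varepsilon}.
\]
\end{theorem}
\begin{proof}
Draw the $a_i$, $i\in\cP$, independently and uniformly from $[-r/\sqrt n,r/\sqrt n]^n$. Let $\omega$ collect all the randomness of the method, and fix $i_0\in\cP$. In each network used below, peripheral agents hear only gateways, so $\hat x_{i_0}$ is a function of $(Z,a_{i_0},\omega)$.

For $i\in\cP\setminus\{i_0\}$, the vector $m\hat x_{i_0}-\sum_{l\ne i}a_l$ is a function of $(Z,a_{-i},\omega)$. Since $x^*=\frac1m\sum_la_l$, it estimates $a_i$ with mean-square error at most $m^2\varepsilon$. The differential entropy of $a_i$ is $\frac n2\ln(4r^2/n)$. Lemma~\ref{lem:info}(c) and $\pi e/2<5$ give
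\begin{equation}\label{eq:rd}
I(a_i;Z\mid a_{-i},\omega)\ge\frac n2\ln\frac{r^2}{5m^2\varepsilon}\qquad\text{for all }i\in\cP\setminus\{i_0\}.
\end{equation}
On $\mathsf N(M,s)$, apply Proposition~\ref{prop} for each value of $\omega$ and average. At least half of the peripheral agents satisfy \eqref{eq:rd}, so
\begin{equation}\label{eq:master}
\frac n4\ln\frac{r^2}{5m^2\varepsilon}\le k\Big(\frac{6\beta\ln m}M+\frac{9s\beta^2}m\Big).
\end{equation}

(a) Suppose first that $\beta\le m/\ln m$, and take $s=M=\lceil12\sqrt{m\ln m/\beta}\,\rceil$. Then $M\ge12\ln m$, and $M\le6\sqrt m+1\le m/2$. The right side of \eqref{eq:master} is $O(k\beta\sqrt{\beta\ln m/m})$, which proves the claim in this case.

If $\beta>m/\ln m$, the maximum in (a) equals one. Take the fixed star with a single gateway. Given $a_{-i}$ and $\omega$, the transcript is a function of the $k$ messages of agent $i$. The left side of \eqref{eq:rd} is then at most $\beta k$, and the claim follows.

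(b) The choice $M=\lfloor m/2\rfloor$ is admissible for $m\ge200$. With $s=1$ and $\ln m\le\beta/4$, the right side of \eqref{eq:master} is $O(k\beta^2/m)$.
\end{proof}

\begin{remark}
Part (a) applies in particular to methods that must work on every fixed gateway sequence. Since $\varepsilon$ can be arbitrarily small, it limits the asymptotic linear rate, even for scalar average consensus. It also bounds the sum of the optimality and consensus metrics of \cite{PN,YYK}. Indeed, if $\bar x$ is the mean of the $\hat x_l$, then $\|\hat x_i-x^*\|^2\le2\|\bar x-x^*\|^2+2\sum_l\|\hat x_l-\bar x\|^2$.
\end{remark}

\begin{remark}
The loss in part (a) is due to the unknown out-degree. Suppose that each peripheral agent in $\mathsf N(M,M)$ knew its current out-degree. It could divide its packet by this number in $\mathbb F_q$, and each gateway could broadcast the sum of what it heard and its own packet. Then $N$ packets per agent would be summed in $N+1$ rounds.
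\end{remark}

\begin{remark}
In part (b), a single peripheral agent can still stream to everyone quickly. It sends $M$ strings of $\lfloor B/2\rfloor$ bits in one cycle. In the next cycle, each gateway repeats a uniformly chosen string among those it heard, along with the round number. Every string is heard by some gateway, and the first such gateway hears at most $2pM=6\ln m$ other strings on average. By Jensen's inequality, the string is repeated with probability at least $1/(1+6\ln m)$. Everyone sees which strings were repeated, and the rest are sent again. For long inputs, letting the agents take turns therefore delivers $\Omega(B/(m\log m))$ bits of every input per round on average. By \eqref{eq:master}, no method gains more than $O(B^2/m)$ bits of the average per round. These rates agree up to polylogarithmic factors when $B$ is pol\-y\-log\-a\-rith\-mic in $m$.
\end{remark}

We turn to the method of Section~\ref{sec:alg}.

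\begin{theorem}[Rate statement]\label{thm:upper}
Let Assumptions~\ref{a:f}--\ref{a:model} hold, let $0<\varepsilon\le r^2$, and put $w\triangleq\lceil\log_2(2A\sqrt n/\theta+3)\rceil$. On every gateway network, the method \eqref{eq:update} gives all agents the same point $x_J$, and $\E\|x_J-x^*\|^2\le\varepsilon$. The number of rounds is at most
\[
\frac{32\,b\nu^2}{m\mu^2\varepsilon}+O\Big(\kappa\Big(b+R^2+\frac{R\,n(w+\log m)}B\Big)\ln\frac{2r^2}\varepsilon\Big).
\]
\end{theorem}
\begin{proof}
The sums are exact, so the agents' iterates coincide and do not depend on the graphs. Condition on $x_j$. The batch gradient of agent $i$ has mean $\nabla f_i(x_j)$, of norm at most $2Lr\le A/2$, and total variance at most $\nu^2/N_j$.

Clipping does not increase the variance of a coordinate. Since $(y-A/2)_+\le y^2/(2A)$, it moves the mean of a coordinate by at most its variance divided by $2A$. The clipping bias thus has norm at most $\nu^2/(2A)\le\theta/2$. Rounding moves the vector by at most $\theta/2$. Hence $\hat g_j=\nabla f(x_j)+\zeta_j+e_j$, where $\zeta_j$ has conditional mean zero and
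\[
\E\|\zeta_j\|^2\le\frac{\nu^2}{mN_j}\le\kappa\theta^2\rho^{-(J-1-j)},\qquad\|e_j\|\le\theta .
\]

Let $\mathrm{err}_j\triangleq\E\|x_j-x^*\|^2$. The map $x\mapsto x-\nabla f(x)/L$ is $(1-1/\kappa)$-Lipschitz, and the projection is nonexpansive and fixes $x^*$. Young's inequality gives
\begin{align*}
\mathrm{err}_{j+1}&\le\Big(1+\frac1\kappa\Big)\Big(\Big(1-\frac1\kappa\Big)^2\mathrm{err}_j+\frac{\E\|\zeta_j\|^2}{L^2}\Big)+\frac{(1+\kappa)\theta^2}{L^2}\\
&\le\Big(1-\frac1\kappa\Big)\mathrm{err}_j+\frac{2\kappa\theta^2}{L^2}\big(\rho^{-(J-1-j)}+1\big).
\end{align*}
Unrolling, and using $1-1/\kappa\le\rho^2$ and $\sum_{u\ge0}\rho^u=2\kappa$, we obtain
\[
\mathrm{err}_J\le e^{-J/\kappa}r^2+\frac{2\kappa\theta^2}{L^2}(2\kappa+\kappa)\le\frac\varepsilon2+\frac{3\varepsilon}8\le\varepsilon .
\]
The evaluations take $b\sum_jN_j\le bJ+32b\nu^2/(m\mu^2\varepsilon)$ rounds. Each rounded coordinate takes at most $2^w$ values, so Lemma~\ref{lem:sum} bounds the cost of each of the $J$ sums.
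\end{proof}

\begin{corollary}[Block-length threshold]\label{cor}
Let $n\ge m\ge200$ and $\varepsilon\le r^2/m^3$. Suppose that a message holds one block of $4\lceil\log_2m\rceil$-bit words, that is, $B=4\lceil\log_2m\rceil\,n/b$. Under Assumptions~\ref{a:f}--\ref{a:model}, error $\varepsilon$ is attained at every agent of every gateway network in
\[
\frac{32\,b\nu^2}{m\mu^2\varepsilon}+\tilde O\Big(\kappa\Big(b+b^{3/2}\sqrt{\frac mn}\Big)\Big)
\]
rounds. On some gateway network, even for $\kappa=1$ and $\nu=0$, every method needs
\[
\Omega\Big(b+\frac{b^{3/2}}{\log m}\sqrt{\frac mn}\Big)
\]
rounds.
\end{corollary}
\begin{proof}
We have $R=\tilde O(1+\sqrt{mb/n})$, and $R^2=\tilde O(b)$ because $n\ge m$. The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, use Theorem~\ref{thm:lower}(a) with $n/B=\Theta(b/\log m)$ and $\ln(r^2/(5m^2\varepsilon))\ge\ln(m/5)$.
\end{proof}

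\section{Concluding Remarks}\label{sec:end}
We determined, up to logarithmic factors, the cost of block communication on time-varying gateway networks, for $n\ge m$, bounded condition number and high accuracy. With exact gradients, the number of rounds multiplied by the block length is $\tilde\Theta(n)$ as long as a block has at least $m$ coordinates. For shorter blocks it grows like the inverse square root of the block length, and it reaches $\tilde\Theta(n\sqrt m)$ for single coordinates. No compressor, code or tracking variable avoids this growth.

The lower bounds rely on directed, changing links and unknown out-degrees, and they concern errors below order $r^2/m^2$. They do not apply to the fixed undirected graphs of \cite{YYK}. We have not determined the optimal dependence on $\kappa$. It also remains open whether the factor $m/B$ of Theorem~\ref{thm:lower}(b) can occur, for long inputs, on a network that is strongly connected in every round.

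\end{document}
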